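# Optimal Rectangular ECOC Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive construction is given of rectangular error-correcting output code (ECOC) matrices whose rows and columns reach the Plotkin distance simultaneously. For $c$ classes and $n$ binary learners, with $n/c$ in any compact subinterval of $(1/2,2)$, it achieves total distance $(c+n)/2-n^{o(1)}$ for all $c$ and $n$. It achieves the exact optimum $(c+n)/2$ whenever $c$ and $n$ are multiples of a certain integer of size $n^{o(1)}$. For these dimensions, the requirement that no two columns be complementary has a sharp threshold at $n/c=4/3$. For every prime base $N$, we also show that the aspect ratios at which rows and columns can both reach the Plotkin distance are exactly the rationals in $[1/N,N]$.

## I. Introduction

An error-correcting output code (ECOC) reduces a problem with $c$ classes to $n$ simpler problems by means of a $c\times n$ matrix $M$ [2]. Distant rows allow errors to be corrected, and distant columns keep the learners from repeating one another. Nguyen, Lavalva, Ho, Khan and Kaegi [1] measure both properties by the total distance $d_T=d_r+d_c$, where $d_r$ and $d_c$ are the minimum Hamming distances between rows and between columns. For prime $N$ they construct square $N$-ary matrices of dimension $n=N^k$ with $d_r=d_c=(1-1/N)n$.

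The number of learners need not equal the number of classes, and the experiments in [1] use $n$ between $c/2$ and $2c$. These shapes are obtained there by truncation, which can lose a constant fraction of the total distance. How to achieve optimality when $n\ne c$ is left open in [1], even for $N=2$.

In this paper we answer the binary question asymptotically for all aspect ratios strictly between $1/2$ and $2$. The loss can be reduced to $n^{o(1)}$ for every pair of dimensions, and to zero on a grid of mesh $n^{o(1)}$. The interval cannot be enlarged. For every prime $N$ we also determine the shapes to which the distance formula of [1] extends. All results are unconditional, and the main proofs are in the Appendix.

## II. Related Work

Hadamard matrices were used as ECOC matrices in [3], and random $N$-ary matrices in [4]. Computer searches for orthogonal coding matrices, and for matrices with separated rows and columns, appear in [5] and [6].

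For rows alone, the basic upper bound is due to Plotkin [7]. Levenshtein [8] showed that it is attained if enough Hadamard matrices exist. Balla [9] proved that a binary code of length $c$ and distance $c/2-o(c^{1/3})$ has at most $(2+o(1))c$ words. These results do not say whether a matrix and its transpose can both be optimal. Square matrices with this property are supplied by asymptotic existence theorems for Hadamard matrices [10]–[12]. We know of no earlier result for general aspect ratios.

Several of our tools are borrowed. Lemma 6 uses Craigen's signed group construction [11] and the greedy decomposition into Golay lengths recalled in [12]. It then deletes rows in the manner of Solomon and Stiffler [14]. Our block matrices are variants of the generalized Kronecker product [13]. Expansions into closely spaced divisors are familiar from work on Egyptian fractions [15].

## III. Rectangular ECOC Matrices

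Let $M$ be a $c\times n$ matrix over $N$ symbols, with $c,n\ge2$. Averaging over pairs of rows, or of columns, gives Plotkin's bounds
$$d_r\le\Big(1-\frac1N\Big)\frac{nc}{c-1},\qquad d_c\le\Big(1-\frac1N\Big)\frac{nc}{n-1}.\tag{1}$$

**Definition 1.** We call $M$ a **Plotkin matrix** if $d_r\ge(1-1/N)n$ and $d_c\ge(1-1/N)c$.

We use two properties from [1]:

- **P3.** No two columns are complements, that is, related by a nontrivial permutation of the symbols.
- **P4.** No column is constant.

As in [1], a binary matrix is **optimal** if it maximizes $d_T$ among matrices of its dimensions. It is an **optimal ECOC matrix** if it also satisfies P3 and P4.

We write binary matrices with entries $\pm1$. Such a matrix is Plotkin exactly when any two distinct rows, and any two distinct columns, have nonpositive inner product. Our basic step is an unbalanced form of Sylvester's doubling.

**Lemma 2.** *Let $F$ and $G$ be binary Plotkin matrices of dimensions $a\times f$ and $a\times g$, where $1\le g\le f$ and $F$ has orthogonal rows. Then*
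$$\begin{bmatrix}F&G\\-F&G\end{bmatrix}$$
*is Plotkin. Its transpose satisfies P3, and also P4 if $F$ has no constant row.*

*Proof.* Columns from different blocks are orthogonal, and inner products of columns within a block are doubled. Two rows built from different rows of $G$ have the same inner product as those rows of $G$. Two rows built from the same row have inner product $g-f\le0$. In the first case their $F$-parts are orthogonal, and in the second their $G$-parts agree, so they are not complements. The claim about P4 is clear. ∎

For example, a Hadamard matrix $H$ of order $a$, with $F=[H,-H]$ and $G=H$, gives a Plotkin matrix of dimension $2a\times3a$.

### A. Optimal Rectangular ECOC Matrices

**Theorem 3.** *Fix $\delta,\varepsilon>0$, and let $n$ be sufficiently large. Suppose that $1/2+\delta\le n/c\le2-\delta$, and that $c$ and $n$ are divisible by a power of $30$ that is at least $n^\varepsilon$. Then:*

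*(a) The maximum total distance of a binary $c\times n$ matrix is exactly $(c+n)/2$.*

*(b) An optimal ECOC matrix of dimension $c\times n$ exists if $n/c\le4/3-\delta$. None exists if $n/c>4/3$.*

**Corollary 4.** *Fix $\delta,\varepsilon>0$. For all sufficiently large $n$ and all $c$ with $1/2+\delta\le n/c\le2-\delta$, there is a binary $c\times n$ matrix satisfying P3 and P4 with*
$$d_r\ge n/2-n^\varepsilon,\qquad d_c\ge c/2-n^\varepsilon .$$

The proof runs Lemma 2 backwards, like a Euclidean algorithm on $(c,n)$. Each step uses up a factor of $2$, so only $o(\log n)$ steps are affordable. Steps make rapid progress when one dimension has many well-spaced divisors, which an arbitrary integer does not. We therefore choose the steps so that the next dimension has a larger smooth divisor than the current one, and repeat until this divisor is large enough to finish.

## IV. $N$-ary ECOC Matrices

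For bounded aspect ratio, (1) shows that a Plotkin matrix has total distance within an additive constant of the maximum. The next theorem lists the possible shapes.

**Theorem 5.** *Let $N$ be prime. The ratios $n/c$ of $N$-ary Plotkin matrices are exactly the rationals in $[1/N,N]$. If P3 and P4 are also required, this set is unchanged for odd $N$, and becomes $\mathbb Q\cap[1/2,4/3]$ for $N=2$.*

## V. Comparison of Total Distance

Table I compares the loss $(c+n)/2-d_T$ for binary matrices of bounded aspect ratio.

**Table I.** Loss in total distance.

| Matrices | Ratio $n/c$ | Loss |
|---|---|---|
| Truncated Walsh [1], $n=2^k$ | $8/5$ | at least $c/10$ |
| Random | any | $O(\sqrt{n\log n})$ |
| Corollary 4 | $[1/2+\delta,\,2-\delta]$ | at most $n^{o(1)}$ |
| Theorem 3 | $[1/2+\delta,\,2-\delta]$ | $0$ |
| Every matrix | at least $2+\delta$ | $\Omega(n^{1/3})$ |

The first line follows by keeping five consecutive rows at either end of the Walsh matrix of order $8$: two columns then differ in at most two of these rows. The second is Hoeffding's inequality with a union bound. The last follows from Balla's theorem and (1), and it also holds for the transposed shapes.

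## VI. Conclusion

Between the aspect ratios $1/2$ and $2$ there is essentially no trade-off between row and column separation. Our estimates are asymptotic, and we make no claim about classification accuracy. We have not proved Corollary 4 uniformly up to the endpoints $1/2$ and $2$, nor its analogue for odd $N$.

## VII. Appendix

The three parts of this appendix prove Theorem 3, Corollary 4 and Theorem 5.

### A. Proof of Theorem 3

Throughout, $X$ is a large parameter and $o(\cdot)$ refers to $X\to\infty$. Put
$$U(a)=\{0\}\cup\{u\ge1: u\mid a,\ a/u\text{ odd}\}.$$
We begin with the matrices that play the role of $F$ in Lemma 2.

**Lemma 6.** *There is a power of two $W=X^{o(1)}$ such that, for all $a\le X$ and $u\in U(a)$, there is a Plotkin matrix of dimension $Wa\times W(a+u)$ with orthogonal, nonconstant rows.*

*Proof.* For each even $t\le2X$ we first construct a $t\times t$ array $Y$ of signed permutation matrices with $YY^T=tI$. By taking Kronecker products with Walsh matrices, it suffices to treat $t=2p$ with $p$ odd.

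Let $*$ denote transposition combined with $z\mapsto z^{-1}$. For every $\ell=2^i10^j$ there is a Golay pair, that is, two polynomials $f,g$ with $\ell$ consecutive coefficients $\pm1$ and $ff^*+gg^*=2\ell$ [16]. Since $\log_2 10$ is irrational, the ratio of consecutive such lengths tends to $1$. Greedy subtraction therefore partitions $\{1,\dots,(p-1)/2\}$ into $o(\log X)$ intervals of these lengths.

Work modulo $z^t-1$. For each interval $P$, shift its Golay pair so that $f$ is supported on $P$ and $g$ on $-P$, and take the polynomials $f+g$ and $z^p(f-g)$. Together with $1$ and $z^p$, this gives $g_1,\dots,g_k$ with $k=o(\log X)$ and $\sum g_ig_i^*=t$. Their supports partition $\mathbb Z_t$, and each support is closed under negation. Define
$$D_1=g_1,\qquad D_i=\begin{bmatrix}D_{i-1}&g_iI\\-g_i^*I&D_{i-1}^*\end{bmatrix}.$$
By induction, $D_iD_i^*=D_i^*D_i=\sum_{l\le i}g_lg_l^*I$. Also by induction, the coefficients of $D_i$ are signed permutation matrices on the first $i$ supports and zero elsewhere. Let $Y$ be the block circulant of $D_k$. After tensoring with identity matrices, the blocks have the same order $w=X^{o(1)}$ for all $t$, where $w\ge4$ is a power of two.

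Multiply the block columns of $Y$ on the right by signed permutation matrices so that the first block row is $[I\cdots I]$. Then multiply every block on the right by the Walsh matrix $H$ of order $w$. The result is a Hadamard matrix of order $tw$ whose first block row is $[H\cdots H]$. Deleting this block row leaves orthogonal rows with sum zero. The column Gram matrix becomes $twI-w\,\mathbf 1\mathbf 1^T\otimes I_w$, so the remaining matrix is Plotkin.

Set $W=2w^2$. For $u>0$, take $t=a/u+1$ and tensor the matrix just obtained with a Hadamard matrix of order $2uw$. For $u=0$, take a Hadamard matrix of order $Wa$ with first row all ones, and negate one column. ∎

**Definition 7.** For positive integers $a,b$, the **cost** $\kappa(a,b)$ is the least integer $s\ge0$ such that a Plotkin matrix of dimension $Wma\times Wmb$ exists for every positive multiple $m$ of $30^s$ with $m(a+b)\le X$.

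The definition and Lemma 6 give
$$\kappa(a,b)=\kappa(b,a),\qquad\kappa(ka,kb)\le\kappa(a,b),\qquad\kappa(a,a+u)=0\ \text{ for }u\in U(a),$$
and
$$\kappa(a,b)\le\kappa(ka,kb)+j\quad\text{if }k\mid30^j.\tag{2}$$
Lemma 2, applied to matrices with multiplier $m/2$, gives
$$\kappa(a,b)\le\kappa(a,b')+1\quad\text{if }u\in U(a),\ \ b'=2b-a-u,\ \ 0<b'\le b.\tag{3}$$

One more construction is needed to pass the ratio $(1+\sqrt3)/2$.

**Lemma 8.** *If $b'=40b-52a$ satisfies $0<b'\le10a/3$, then $\kappa(a,b)\le\kappa(5a,b')+5$.*

*Proof.* Let $30^{\kappa(5a,b')+5}$ divide $m$, let $m(a+b)\le X$, and put $h=Wma/8$. Note that $480\mid m$. The multiplier $m/40$ gives a Plotkin matrix $G$ of dimension $h\times\lambda_0h$, where $\lambda_0=b'/(5a)\le2/3$. Lemma 6 gives Plotkin matrices $F,F'$ with orthogonal rows, of dimensions $h\times2h$ and $h\times6h/5$. It also gives a Hadamard matrix $H$ of order $h/12$.

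Let $S$ be a conference matrix of order $6$, so $S$ has zero diagonal, entries $\pm1$ elsewhere, and $SS^T=5I$. Put
$$Y_1=S\otimes I_2,\qquad Y_2=S\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Y_3=I_6\otimes\begin{bmatrix}1&1\\1&-1\end{bmatrix}.$$
Their supports partition the $12\times12$ array, and $Y_iY_i^T=Y_i^TY_i=w_iI$ with $(w_1,w_2,w_3)=(5,5,2)$.

View the characters $\chi_v$ of $\mathbb F_2^3$, and the nontrivial characters $\psi_1,\psi_2,\psi_3$ of $\mathbb F_2^2$, as column vectors. With $(v_1,v_2,v_3)=(001,111,110)$, the matrix
$$E=\sum_{i=1}^3\chi_{v_i}\psi_i^T\otimes Y_i\otimes H$$
has entries $\pm1$ and dimension $8h\times4h$. It satisfies
$$EE^T=\frac h3\sum_i w_i\chi_{v_i}\chi_{v_i}^T\otimes I_h,\qquad E^TE=\frac{2h}3\sum_i w_i\psi_i\psi_i^T\otimes I_h .$$
The off-diagonal entries of $\sum w_i\psi_i\psi_i^T$ are $-2$ and $-8$. Now set
$$M=[\,\chi_{000}\otimes G,\ \chi_{100}\otimes F,\ \chi_{010}\otimes F,\ \chi_{101}\otimes F',\ \chi_{011}\otimes F',\ E\,].$$
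It has dimension $Wma\times Wmb$. Columns in different blocks are orthogonal, so all distinct columns have nonpositive inner products. Moreover,
$$MM^T=\mathbf 1\mathbf 1^T\otimes GG^T+h\sum_{v\ne0}\lambda_v\chi_v\chi_v^T\otimes I_h,$$
where
$$\lambda_{100}=\lambda_{010}=2,\qquad\lambda_{001}=\lambda_{111}=\tfrac53,\qquad\lambda_{101}=\lambda_{011}=\tfrac65,\qquad\lambda_{110}=\tfrac23 .$$
These weights sum to $52/5$, and their sum on any line of the Fano plane is at most $73/15$. Rows $(x,i)$ and $(x',i')$ with $i\ne i'$ have inner product $(GG^T)_{ii'}\le0$. For $i=i'$ and $x\ne x'$, the inner product is at most $h\left(\frac23+2\cdot\frac{73}{15}-\frac{52}5\right)=0$. ∎

**Lemma 9.** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. If $1/2+\delta\le b/a\le2-\delta$, then there are integers $A,B$ with $A$ odd, $A\le C_\delta(a+b)$, $1\le B/A\le9/7$, and $\kappa(a,b)\le\kappa(A,B)+C_\delta$.*

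*Proof.* Consider the following moves on $\rho=b/a$:

- inversion, $\rho\mapsto1/\rho$;
- $f_\lambda(\rho)=2\rho-\lambda$ on $(\lambda/2,\lambda)$, for $\lambda\in\{1,4/3,2\}$;
- $f_*(\rho)=8\rho-52/5$ on $(13/10,83/60)$.

By (2), (3) and Lemma 8, each move has bounded cost and increases $a+b$ by at most a bounded factor. For $\lambda=4/3$, first multiply the pair by $3$.

Let $\Omega$ be the set of real numbers that some finite sequence of moves sends into $(8/9,9/8)$. We claim that $(1/2,2)\subseteq\Omega$.

Iterating $f_{4/3}$ sends every point of $[9/8,4/3)$ into $[11/12,9/8)$. Hence $(3/4,4/3)\subseteq\Omega$, and applying $f_2$ shows that $(11/8,5/3)\subseteq\Omega$.

The map $\rho\mapsto1/f_2(\rho)$ sends $[4/3,11/8]$ onto $[4/3,3/2]$, with derivative of absolute value greater than $3$. So every point of $[4/3,11/8]$ eventually enters $(11/8,3/2]$, except for the fixed point $(1+\sqrt3)/2$. For that point, apply $f_*$, inversion, and $f_2$ twice:
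$$\tfrac{1+\sqrt3}2\mapsto0.528\ldots\mapsto1.893\ldots\mapsto1.786\ldots\mapsto1.572\ldots\in(\tfrac{11}8,\tfrac53).$$
Finally, iterating $f_2$ sends every point of $[5/3,2)$ into $[4/3,5/3)$. The claim follows by inversion.

A sequence of moves that works at a point also works in a neighborhood of it. By compactness, boundedly many moves suffice on $[1/2+\delta,2-\delta]$. Reduce the resulting pair to lowest terms, and transpose if necessary so that its first entry is odd. If its ratio is at least $1$, we are done. Otherwise $f_1$ makes both entries odd, with ratio in $(7/9,1)$, and we transpose. ∎

Now fix a small $\eta>0$, and put $j=\lfloor\eta\log_{15}X\rfloor$ and $V=15^j$. Call an integer **smooth** if it is odd and has no prime factor above $\sqrt V$. Call $K$ **admissible** if $K=VL\le X^3$ with $L$ smooth. From now on $X$ is large in terms of $\eta$.

**Lemma 10.** *There is an integer $r=o(\log X)$, $r\ge2$, with the following property. Let $K$ be admissible, and let $z$ be odd with $0<z/2^r\le3K/10$. Define*
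$$x_0=z/2^r,\qquad x_i=2x_{i-1}-u_i,$$
*where $u_i$ is the largest divisor of $K$ not exceeding $2x_{i-1}$, or $0$ if there is none. Then $x_i\le x_{i-1}$ whenever $x_{i-1}\ge3/2$, and $x_r=0$. In particular, $z=\sum_{i=1}^r2^{r-i}u_i$.*

*Proof.* Fix $0<\gamma<1/4$. We first find $C=C(\gamma)$ such that, for large $X$,
$$K\text{ has a divisor in }[(1-\gamma)y,\,y]\text{ whenever }C\le y\le K/C.\tag{4}$$
Since $\log_35$ is irrational, there is $i_0$ such that, for any $y>0$, any $i_0+1$ consecutive integers include an $i$ for which $\log_3(y/5^i)$ has fractional part at most $-\log_3(1-\gamma)$. Put $C=5^{i_0}$.

For $y\in[C,V/C]$, take the largest $i_1\in[0,j-i_0]$ with $5^{i_1+i_0}\le y$. Then $1\le y/5^i\le3^j$ for $i_1\le i\le i_1+i_0$. So some divisor $3^e5^i$ of $V$ lies in $[(1-\gamma)y,y]$. Next, $L$ has a chain of divisors $\ell$ from $1$ to $L$ with successive ratios at most $\sqrt V\le V/C^2$. The intervals $[C\ell,V\ell/C]$ therefore cover $[C,K/C]$, which proves (4).

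Consecutive divisors of $K$ in $[3,K/3]$ have ratio at most $9/5$. This follows from the divisors $3,5,9,15,27,45,\dots$ at the lower end, their cofactors at the upper end, and (4) in between. Consequently $u_i\ge10x_{i-1}/9$ whenever $3/2\le x_{i-1}\le3K/10$, and then $x_i\le8x_{i-1}/9$. If $C\le2x_{i-1}\le K/C$, then (4) gives the stronger bound $x_i\le2\gamma x_{i-1}$.

Thus the sequence falls below $2$ within $3\log X/\log(1/(2\gamma))+O_\gamma(1)$ steps. It then stays below $2$, because $1$ and $3$ divide $K$. As $\gamma$ is arbitrary, some $r=o(\log X)$ ensures $x_{r-1}<2$ for all $K$ and $z$. Since $z$ is odd, $2x_{r-1}$ is an odd integer. It equals $1$ or $3$, and so $x_r=0$. ∎

The next lemma is the main step. It uses both the large and the small divisors of $A$, which gives almost $K^2$ choices for the next dimension.

**Lemma 11.** *Let $A\le X^3$ be an odd multiple of an admissible $K$, and let $1\le B/A\le9/7$. Then either $\kappa(A,B)\le2r+4$, or there is an odd $B'\in[7A/9,8A/9]$ that has a smooth divisor $\ell\ge K^{4/3}$ and satisfies*
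$$\kappa(A,B)\le\kappa(A,B')+2r+1.\tag{5}$$

*Proof.* Write $A=KQ$. We first show that (5) holds for every $B'\in[7A/9,8A/9]$ of the form
$$B'=A+2^{2r+1}(B-A)-2^{r+1}Qz_1-2z_2,$$
where $z_1,z_2$ are odd and $0<z_2\le K/36$.

Put $\theta=Qz_1/2^r-(B-A)$. Then
$$2^{2r+1}\theta=A-B'-2z_2\in[A/18,\,2A/9].$$
Since $K\ge V$, $r\ge2$ and $2^r=X^{o(1)}$, we have $2Q\le\theta\le A/144$. Hence $0<z_1/2^r\le(2/7+1/144)K<3K/10$, and Lemma 10 applies to $z_1$.

Starting from $B_0=B$, apply (3) with $u=Qu_1,\dots,Qu_r$. These lie in $U(A)$ because $A$ is odd. The successive second entries are
$$B_i=A+Qx_i-2^i\theta .$$
If $x_{i-1}\ge3/2$, then $x_i\le x_{i-1}$ and so $B_i\le B_{i-1}$. Otherwise $B_{i-1}<A$, and $B_i\le2B_{i-1}-A<B_{i-1}$. We reach $B_r=A-2^r\theta<A$.

Now apply (3) with the $r$ values that Lemma 10 gives for $z_2$, and once more with $u=0$. The second entry keeps decreasing, since it is below $A$. It ends at $A-2^{2r+1}\theta-2z_2=B'>0$. So every step is legitimate, and (5) holds.

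Put $z_1=2i+1$, $z_2=2e+1$ and $\mu=2^rQ$. We have shown that (5) holds for all numbers
$$B'=B_*-4(\mu i+e)\in[7A/9,8A/9],\qquad i\in\mathbb Z,\quad0\le e\le K/100,$$
where $B_*$ is a fixed integer with $B_*\equiv A+2\pmod4$. All these numbers are odd. We consider two cases.

**Case I: $\mu\le K/100$.** Every integer has the form $\mu i+e$. Since $9\mid A$ and $7A/9\equiv A+2\pmod4$, we may take $B'=7A/9$. By (3),
$$\kappa(A,B')\le\kappa(9,7)\le\kappa(5,9)+1\le\kappa(5,8)+2\le\kappa(5,6)+3=3 .$$
This gives the first alternative.

**Case II: $\mu>K/100$.** Put $J=\lfloor K/(100\cdot2^r)\rfloor$. Then $1\le J\le\mu$ and $4\mu J\le A/25$. After translating $i$, all the values $B'$ with $0\le i,e<J$ therefore lie in $[7A/9,8A/9]$.

Call $\ell$ *good* if these numbers $\mu i+e$ cover all residues modulo $\ell$. Every odd good $\ell$ divides one of the values $B'$. So it suffices to find a smooth good $\ell$ in $[K^{4/3},K^{3/2}]$.

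Let $\ell\le K^{3/2}$. Dirichlet's approximation theorem gives coprime $p,h$ with $1\le h\le J$ and $|h\mu-p\ell|\le\ell/J$. For $0\le i<h$, the point $\mu i$ is within $\ell/J$ of $ip\ell/h$, and the latter points are equally spaced on $\mathbb R/\ell\mathbb Z$. The gaps between the residues $\mu i$ are thus at most $\ell/h+2\ell/J\le3\ell/h$. Hence $\ell$ is good if $h\ge3\ell/J$.

Put $T=3K^{3/2}/J=K^{1/2}X^{o(1)}$, and note that $T<\mu$. Every bad $\ell\le K^{3/2}$ divides an integer $h\mu-f$ with $1\le h\le T$ and $|f|\le T$. There are $O(T^2)$ such integers. Each is positive and at most $X^{O(1)}$, so each has $X^{o(1)}$ divisors [17]. Thus at most $KX^{o(1)}$ values of $\ell\le K^{3/2}$ are bad.

Dickman's theorem [17] states that, for fixed $v$, an asymptotically positive proportion of the integers up to $y$ have no prime factor above $y^{1/v}$. Apply it with $y=K^{3/2}\le(\sqrt V)^{10/\eta}$, and pass to odd parts, losing a factor $O(\log X)$. This gives at least $K^{3/2}X^{-o(1)}$ smooth integers up to $K^{3/2}$. Since $K\ge X^\eta/15$, this exceeds $K^{4/3}+KX^{o(1)}$, and the required $\ell$ exists. ∎

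**Lemma 12.** *A binary $c\times n$ matrix that has $d_c\ge c/2$ and satisfies P3 has $n\le4c/3$.*

*Proof.* Join two columns if their inner product is negative. The column Gram matrix is positive semidefinite and block diagonal over the components of this graph. By the Perron–Frobenius theorem, each singular block has a one-dimensional kernel spanned by a positive vector.

A singular component cannot have size one, and one of size two would be a complementary pair. One of size three would give a relation $\alpha y_1+\beta y_2+\gamma y_3=0$ with $\alpha\ge\beta\ge\gamma>0$. Coordinate by coordinate this forces $y_2=y_3=-y_1$, which is impossible. So every singular component has at least four columns, and $n-c\le\dim\ker M\le n/4$. ∎

We can now prove the main theorem.

*Proof of Theorem 3.* We claim that
$$\kappa(a,b)=o(\log X)\quad\text{uniformly for }a+b\le X,\ \ \tfrac12+\delta\le\tfrac ba\le2-\delta.\tag{6}$$
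Let $k_0$ be the least integer with $(4/3)^{k_0}\ge4/\eta$. Then $\eta(k_0+1)\to0$ as $\eta\to0$, and we may assume $\eta(k_0+1)\le1$.

Apply Lemma 9 and multiply the resulting pair by $V$. Lemma 11 now applies with $K=V$. Whenever its second alternative occurs, replace $(A,B,K)$ by $(VB',VA,V\ell)$. The new first entry is an odd multiple of the new $K$, and the new ratio lies in $[9/8,9/7]$. By (2) and (5), the replacement costs at most $j+2r+1$.

After $k\le k_0$ replacements,
$$V^{(4/3)^k}\le K\le A\le C_\delta XV^{k+1}\le X^3 .$$
So the hypotheses of Lemma 11 persist. Since $V^{4/\eta}>X^3$, its first alternative must occur before $k=k_0$. Therefore
$$\kappa(a,b)\le C_\delta+(k_0+1)(j+2r+4)\le\big(\eta(k_0+1)+o(1)\big)\log_{15}X .$$
As $\eta$ is arbitrary, (6) follows.

(a) Take $X=c+n$, and let $s=o(\log X)$ be the largest cost in (6). For large $n$, the number $30^sW$ divides every power of $30$ that is at least $n^\varepsilon$. So it divides $c$ and $n$. Definition 7, with $(a,b)=(c,n)/(30^sW)$ and $m=30^s$, gives a $c\times n$ Plotkin matrix.

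Conversely, $n<2c-2$ and $c<2n-2$, so (1) gives $d_r<n/2+1$ and $d_c<c/2+1$ for every $c\times n$ matrix. Since $c$ and $n$ are even, the maximum total distance is $(c+n)/2$. The optimal matrices are exactly the Plotkin matrices.

(b) Lemma 12 gives the nonexistence statement. For existence, note that $\rho=c/n$ lies in a compact subinterval of $(3/4,2)$. Let $\lambda$ be the least element of $\{1,4/3,2\}$ with $\lambda\ge\rho$. Then $2\rho-\lambda$ is at most $\lambda$ and lies in a compact subinterval of $(1/2,2)$.

Lemma 6 gives a matrix $F$ of dimension $(n/2)\times(\lambda n/2)$. Part (a), with smaller $\delta$ and $\varepsilon$, gives a Plotkin matrix $G$ of dimension $(n/2)\times(c-\lambda n/2)$. The transpose of the matrix in Lemma 2 is then a $c\times n$ Plotkin matrix satisfying P3 and P4. ∎

### B. Proof of Corollary 4

We may assume $\varepsilon<1$. Let $P$ be the least power of $30$ that is at least $(2n)^{\varepsilon/2}$. Round $c$ and $n$ up to multiples of $P$, apply Theorem 3(a), and delete the extra rows and columns. This leaves $d_r\ge n/2-P$ and $d_c\ge c/2-P$.

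To obtain P3 and P4, process the columns in order. In column $i$, flip the entry in one of the rows $i,i+1,i+2\pmod c$. At most one of these choices makes the column constant. At most one makes it the complement of an earlier column, because earlier columns are at mutual distance greater than $2$. So a valid choice exists. Each row changes in at most six positions and each column in one. Both distances therefore fall short by at most $P+12\le n^\varepsilon$. ∎

### C. Proof of Theorem 5

*Necessity.* If $n>Nc$, then some $c+1$ columns share their first symbol. Applying (1) to the remaining entries of these columns gives $d_c\le(1-1/N)(c-1)(c+1)/c<(1-1/N)c$. Hence a Plotkin matrix has $n\le Nc$, and likewise $c\le Nn$. The further binary restriction is Lemma 12.

*Existence for $N=2$.* Theorem 3 covers the interiors of both intervals. Lemma 6 with $u=a$ gives the ratio $2$, and its transpose gives the ratio $1/2$ with P3 and P4. For the ratio $4/3$, transpose the matrix of Lemma 2 with $F$ square and $G$ of ratio $1/2$.

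*Existence for odd $N$.* A generalized Hadamard (GH) matrix over a finite abelian group is a square matrix in which the difference of any two distinct rows takes all values equally often. Over $\mathbb Z_N$ the columns then have the same property, since for prime $N$ the condition says that the associated matrix of roots of unity has orthogonal rows.

De Launey and Dawson [18] proved that if $k$ is the order of a Hadamard matrix, then for every sufficiently large odd prime power $q$ there is a GH matrix of order $kq$ over the elementary abelian group of order $q$. Take $q$ a power of $N$ and project onto $\mathbb Z_N$. Together with Lemma 6, this shows that for every $c$ there is an $h=2^iN^s$ such that GH matrices of orders $h$ and $ch$ both exist.

The Kronecker sum $(M_{xy}+H_{zw})$ of a Plotkin matrix $M$ and a GH matrix $H$ is Plotkin. So any attainable ratio $\rho_0$ is attained by a matrix $G$ whose number $a$ of rows is the order of a GH matrix $H$.

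For $0\le t\le N$, put $F_t=[H,H+1,\dots,H+t-1]$, where $F_0$ is empty. For $t\ge1$ this matrix is Plotkin and its row differences are equidistributed. Given an integer $0\le y\le N(N-1)$, write $y=t_1+\dots+t_{N-1}$ with $0\le t_i\le N$. Stack the block rows
$$[\,G,\ F_{t_1}+x,\ F_{t_2}+2x,\ \dots,\ F_{t_{N-1}}+(N-1)x\,],\qquad x\in\mathbb Z_N .$$
The resulting matrix has ratio $\rho=(\rho_0+y)/N$.

Columns in different blocks agree in exactly a fraction $1/N$ of the rows, and columns in the same block in at most that fraction. Rows built from different rows of $G$ agree in at most a fraction $1/N$ of each block. Rows built from the same row of $G$ agree only on $G$. Hence the matrix is Plotkin whenever $\rho_0\le\rho$.

We now induct on the sum of the numerator and denominator of $\rho\in\mathbb Q\cap[1/N,N]$. The ratios $1,N,1/N$ are attained by $F_1,F_N,F_N^T$. For any other ratio, transposition lets us assume that $\rho\in[1+N^{-2},N)$ or $\rho\in(1-N^{-2},1)$. Take $y=\lfloor(N-1)\rho\rfloor+1\le N(N-1)$ and $\rho_0=N\rho-y<\rho$. Then $\rho_0\ge1/N$ in each case:

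- If $\rho\ge N/(N-1)$, then $\rho_0\ge\rho-1>1/N$.
- If $1+N^{-2}\le\rho<N/(N-1)$, then $y=N$ and $\rho_0=N(\rho-1)\ge1/N$.
- If $1-N^{-2}<\rho<1$, then $y=N-1$ and $\rho_0>1-1/N$.

Over the same denominator, $\rho_0$ has a smaller numerator than $\rho$. This completes the induction.

*Properties P3 and P4 for odd $N$.* Given a Plotkin matrix $M$, form the matrix whose block $(z,w)\in\mathbb Z_N^5\times\mathbb Z_N^5$ is $M+z\cdot z+z\cdot w$ for $z\ne0$, and $-M$ for $z=0$. This is a Kronecker sum with a GH matrix, with one block row negated. The negation preserves column distances and distances within a block row. Differences of rows from distinct block rows remain equidistributed. So the new matrix is Plotkin and has the same ratio as $M$.

Let $w\ne w'$. On each affine hyperplane on which $z\cdot(w'-w)$ is constant, the polynomial $z\cdot z+z\cdot w$ has quadratic part of rank at least $3$. It therefore takes every value at least $N$ times, and in particular at some $z\ne0$. Hence two columns from block columns $w$ and $w'$ display all $N^2$ pairs of symbols. They are neither constant nor complements.

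Finally, suppose that columns $y\ne y'$ of the same block column are related by a permutation of the symbols. The blocks with $z\ne0$ force this permutation to be translation by some $\beta$, with $\beta=M_{xy'}-M_{xy}$ for every $x$. The block $z=0$ gives $\beta=-\beta$, so $\beta=0$. Then $M$ has two equal columns, which is impossible. ∎
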